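\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\NPBPP}{\mathrm{NP}\not\subseteq\mathrm{BPP}}

\title{\bf Efficient Designs for Specified Interactions in Paired Comparison Experiments and Their Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear paired comparison models with an arbitrary hierarchical set of interactions, each involving at most $t$ attributes. For any numbers of levels we construct, in randomized polynomial time, designs whose size is linear in the number of parameters. Up to an arbitrarily small loss, their $D$- or $A$-efficiency is at least $\gamma=0.878\ldots$ for $t=2$, $2\gamma/(1+2\gamma)=0.637\ldots$ for $t=3$, and $1/2$ for $t\geq4$. If $\NPBPP$, no polynomial-time algorithm has a better guarantee, even for binary attributes; for $t=2,3$ this also assumes the Unique Games Conjecture. Under the same assumptions we determine, for binary attributes and $t=3$, the best guarantee of $D$-efficiency as a function of the proportion of two-attribute interactions.
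\end{abstract}

\section{Introduction}

In a paired comparison experiment only differences of utilities are observed. A pair therefore carries no information on an effect that takes the same value in both alternatives, and main effects and interactions compete for different kinds of pairs. The resulting design problem also arises for the logit choice model when all alternatives are assumed to be equally attractive. Accounts of the field are given by \citet{street2007} and \citet{grossmann2015}.

Optimal designs are known mainly for complete models, which contain all interactions up to some order. There it suffices to choose the comparison depth, that is, the number of attributes in which the alternatives differ. This was done by \citet{grasshoff2004} for main effects and by \citet{berkum1987} and \citet{grasshoff2003} for first-order (two-attribute) interactions. For second-order (three-attribute) interactions of binary attributes, \citet{nyarko2019} found optimal designs that mix pairs differing in all attributes with pairs differing in about half of them. \citet{nyarko2019a,nyarko2019b} treated more levels and third-order interactions. In applications, however, only selected interactions are usually included. The symmetry between the attributes is then lost. Optimal designs are available for particular selections \citep{manna2015,chai2018}, and otherwise search heuristics are used \citep[e.g.][]{mao2026}.

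We ask how well the problem can be solved for an arbitrary hierarchical selection of interactions, each involving at most $t$ attributes. Let
\begin{equation}\label{eq:gamma}
\gamma=\min_{-1\leq\rho<1}\frac{2\arccos\rho}{\pi(1-\rho)}=0.8785\ldots
\end{equation}
be the constant of \citet{goemans1995}, and put
\[
\gamma_2=\gamma,\qquad \gamma_3=\frac{2\gamma}{1+2\gamma}=0.6373\ldots,\qquad \gamma_t=\frac12\quad(t\geq4).
\]
We show that every efficiency below $\gamma_t$ can be guaranteed in randomized polynomial time. No efficiency above $\gamma_t$ can be guaranteed, provided that $\NPBPP$ and, for $t=2,3$, that the Unique Games Conjecture holds. For $t=3$ the construction is a version of the mixture of Nyarko and Schwabe. In fact, one of their weight formulas extends to all binary models with $t=3$. Under the same assumptions it gives the best guarantee of $D$-efficiency at every proportion of first-order interactions.

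Our tools come from combinatorial optimization. The constructions use the rounding method of \citet{goemans1995} for all effects at once, as has been done for fractional cut covers \citep[see][and the references there]{proenca2023}. The impossibility results use the parity test of \citet{hastad2001} and the maximum cut test of \citet{khot2007}. That biased random assignments cannot be beaten for certain constraints without negations is due to \citet{austrin2013}, and \citet{raghavendra2008} describes best approximation ratios for constraint satisfaction implicitly; both assume the Unique Games Conjecture. These results concern the number of constraints satisfied by one assignment. A design criterion instead requires a distribution that serves nearly every effect, including the effects forced by the hierarchy. The main new steps are a transfer to this situation (Lemma~\ref{lem:transfer}) and the exact trade-off between first- and second-order interactions (Lemmas~\ref{lem:round} and~\ref{lem:ug}).

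Section~2 fixes the setting and Section~3 describes the models. The constructions and their limits are the subject of Section~4, and Section~5 discusses them. The longer proofs are collected in the Appendix.

\section{General setting}

There are $K$ attributes, and attribute $k$ has $v_k\geq2$ levels. An alternative is a vector $\ii=(i_1,\dots,i_K)$ with $1\leq i_k\leq v_k$. The comparison of $\ii$ and $\jj$ yields
\[
Y_n(\ii,\jj)=(\f(\ii)-\f(\jj))^\top\boldsymbol\beta+\varepsilon_n,
\]
where $\f$ is a known vector of $p$ regression functions and the errors are uncorrelated with constant variance. An approximate design $\xi$ is a probability distribution on the pairs. Its information matrix is
\[
\M(\xi)=\sum_{(\ii,\jj)}\xi(\ii,\jj)\,(\f(\ii)-\f(\jj))(\f(\ii)-\f(\jj))^\top .
\]
An exact design of size $N$ is the empirical distribution of $N$ pairs. Inequalities between matrices refer to the Loewner order.

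We use Kiefer's criteria
\[
\Phi_0(\M)=(\det\M)^{1/p},\qquad \Phi_q(\M)=\bigl(p^{-1}\operatorname{tr}\M^{-q}\bigr)^{-1/q}\quad(0<q<\infty),
\]
with value zero for singular $\M$. The cases $q=0$ and $q=1$ are the $D$- and the $A$-criterion. All these criteria are concave, increasing, positively homogeneous and orthogonally invariant \citep{pukelsheim1993}. Throughout, $q\geq0$ is a fixed rational number. The efficiency of $\xi$ is $\Phi_q(\M(\xi))/\Phi_q^*$, where $\Phi_q^*$ is the maximum over all approximate designs.

An algorithm \emph{guarantees} a given efficiency on a class of models if, for every model in the class, it returns with probability at least $2/3$ a design of at least that efficiency. The design is returned as a list of pairs with rational weights. Polynomial time means time polynomial in $p$. In the constructions we calculate with real numbers and normal random variables, as is customary, since these can be approximated to any required accuracy. The assumption $\NPBPP$ says that NP-hard problems have no randomized polynomial-time algorithms.

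\section{Model with specified interactions}

A \emph{hierarchical model} is a family $\cS$ of nonempty subsets of $\{1,\dots,K\}$ that contains all singletons and all nonempty subsets of its members. We call it a \emph{$t$-factor model} if $|S|\leq t$ for all $S\in\cS$, and \emph{binary} if all $v_k=2$. Thus $t=3$ corresponds to second-order interactions. The number $t$ is fixed throughout.

For attribute $k$ choose contrasts $\g_k(i)\in\mathbb R^{v_k-1}$ with mean zero and covariance matrix $\Id$ under the uniform distribution on the levels. Then $\g_k(i)^\top\g_k(j)=v_k\delta_{ij}-1$. For $v_k=2$ this is effect coding. Put
\[
\f_S(\ii)=\bigotimes_{k\in S}\g_k(i_k),\qquad \f=(\f_S)_{S\in\cS}.
\]
We have $p=\sum_{S\in\cS}\prod_{k\in S}(v_k-1)$ and $\|\f(\ii)\|^2=p$. In a binary model, $p_r$ denotes the number of members of $\cS$ of size $r$.

The \emph{pattern} of a pair is the vector $y\in\{-1,1\}^K$ with $y_k=-1$ exactly when $i_k\neq j_k$. For a distribution $\mu$ of patterns, the design $\bar\xi_\mu$ draws $y$ from $\mu$ and then a pair uniformly among those with pattern $y$. Write
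\[
y_T=\prod_{k\in T}y_k,\qquad \omega_T(\mu)=\mu(y_T=-1).
\]
So $\omega_T$ is the probability that an odd number of the attributes in $T$ change. Finally, let $\theta_k=v_k/(2v_k-2)\in(\frac12,1]$ and
\[
\theta_{S,T}=\prod_{k\in T}\theta_k\prod_{k\in S\setminus T}(1-\theta_k),\qquad T\subseteq S.
\]
For fixed $S$ these numbers are nonnegative and sum to one. The usual invariance argument \citep[compare][]{grasshoff2003} takes the following form.

\begin{lemma}\label{lem:info}
The matrix $\M(\bar\xi_\mu)$ is block diagonal with blocks $h_S(\mu)\Id$, $S\in\cS$, where
\begin{equation}\label{eq:h}
h_S(\mu)=4\sum_{T\subseteq S}\theta_{S,T}\,\omega_T(\mu).
\end{equation}
Every design $\xi$ with pattern distribution $\mu$ satisfies $\Phi_q(\M(\xi))\leq\Phi_q(\M(\bar\xi_\mu))$.
\end{lemma}

The proof is in the Appendix. In particular $\Phi_q^*\leq4$, and in a binary model $h_S=4\omega_S$. The uniform design $\xi^0$ on all pairs has $\M(\xi^0)=2\,\Id$, because its two alternatives are independent.

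\medskip\noindent
\textbf{Example 1.} Let the attributes be binary and let $\bar\xi_d$ be uniform on the pairs of comparison depth $d$. Then \eqref{eq:h} gives $4d/K$ for a main effect and $8d(K-d)/(K(K-1))$ for a first-order interaction, as in \citet{nyarko2019}. For large $K$ the latter is at most about $2$. Now suppose that the attributes form two groups and that every first-order interaction joins the two groups. Changing exactly one group, chosen at random, gives $2$ for each main effect and $4$ for each first-order interaction. So it matters which attributes change, and not only how many.

\section{Efficient designs and their limits}

We begin with an upper bound on $\Phi_q^*$. For a correlation matrix $\X=(X_{k\ell})_{0\leq k,\ell\leq K}$ put
\[
\tilde\omega_\emptyset=0,\qquad \tilde\omega_{\{k\}}=\frac{1-X_{0k}}2,\qquad \tilde\omega_{\{k,\ell\}}=\frac{1-X_{k\ell}}2,\qquad \tilde\omega_T=1\quad(|T|\geq3).
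\]
Let $\tilde\M(\X)$ be the matrix of Lemma~\ref{lem:info} with $\tilde\omega_T$ in place of $\omega_T$. If $\X$ is the matrix of second moments of $(1,y_1,\dots,y_K)$ under $\mu$, then $\tilde\omega_T\geq\omega_T(\mu)$ for all $T$. Hence
\begin{equation}\label{eq:relax}
\Phi_q^*\leq\tilde\Phi_q:=\max_{\X}\Phi_q(\tilde\M(\X)).
\end{equation}
This is a concave maximization problem in $O(K^2)$ variables.

Let $(Z_0,\dots,Z_K)$ be normal with mean zero and covariance matrix $\X$. Denote by $\mu_\X^+$ the distribution of the pattern $y_k=\sgn(Z_0Z_k)$ and by $\mu_\X$ that of $y_k=\sgn Z_k$. Define
\begin{equation}\label{eq:mix}
\xi_{\X,w}=w\,\bar\xi_K+(1-w)\,\bar\xi_{\mu_\X},\qquad 0\leq w\leq1,
\end{equation}
where $\bar\xi_K$ is uniform on the pairs that differ in all attributes. In the second component each attribute changes with probability $1/2$, and $\X$ determines which attributes tend to change together.

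\begin{lemma}\label{lem:round}
The pattern distribution of $\xi_{\X,w}$ satisfies
\begin{equation}\label{eq:ratios}
\omega_T\geq\gamma(1-w)\,\tilde\omega_T\quad(|T|=2),\qquad \omega_T=\frac{1+w}2\quad(|T|\text{ odd}).
\end{equation}
In a $t$-factor model we have $\M(\xi)\geq\gamma_t\tilde\M(\X)$ for
\[
\xi=\bar\xi_{\mu_\X^+}\ \ (t=2),\qquad \xi=\xi_{\X,w}\text{ with }w=\frac{2\gamma-1}{2\gamma+1}\ \ (t=3),\qquad \xi=\xi^0\ \ (t\geq4).
\]
\end{lemma}

\begin{proof}
The signs of $Z_k$ and $Z_\ell$ differ with probability $\arccos(X_{k\ell})/\pi$, which is at least $\gamma(1-X_{k\ell})/2$ by \eqref{eq:gamma}. This gives the first part of \eqref{eq:ratios}, and it gives $\omega_T(\mu_\X^+)\geq\gamma\tilde\omega_T$ for $|T|\leq2$. For odd $|T|$ we have $y_T=-1$ under $\bar\xi_K$, while $\omega_T(\mu_\X)=1/2$ because $\mu_\X$ is invariant under $y\mapsto-y$. This gives the second part.

For the stated $w$, both $\gamma(1-w)$ and $(1+w)/2$ equal $\gamma_3$. Since $\tilde\omega_T\leq1$ and the coefficients in \eqref{eq:h} are nonnegative, the matrix inequalities for $t=2,3$ follow. For $t\geq4$ use $\tilde\M(\X)\leq4\,\Id$.
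\end{proof}

These designs may have exponentially many support points. Known sampling and rounding results reduce the size to a multiple of $p$, as shown in the Appendix.

\begin{lemma}\label{lem:exact}
Fix $0<\varepsilon<1/6$ and let $N\geq5p/\varepsilon^2$. From independent draws from a design $\xi$ one can compute, in time polynomial in $N$ and with probability at least $2/3$, an exact design $\xi_N$ of size $N$ with $\M(\xi_N)\geq(1-5\varepsilon)\M(\xi)$.
\end{lemma}

\begin{theorem}\label{thm:alg}
Fix $t\geq2$ and $0<\varepsilon<1/6$. For every $t$-factor model, with arbitrary numbers of levels, and every $N\geq5p/\varepsilon^2$, an exact design of size $N$ and efficiency at least $(1-6\varepsilon)\gamma_t$ can be computed with probability at least $2/3$ in time polynomial in $N$.
\end{theorem}

\begin{proof}
The map $\tilde\M$ is affine, and $\tilde\M(\Id)\geq\Id$ because $\theta_{S,\emptyset}\leq1/2$. Restrict the maximization in \eqref{eq:relax} to matrices $\X=(1-\frac\varepsilon2)\X'+\frac\varepsilon2\Id$ with a correlation matrix $\X'$. The maximum is still at least $(1-\frac\varepsilon2)\tilde\Phi_q$. All diagonal entries of $\tilde\M(\X)$ now lie in $[\frac\varepsilon2,4]$, so the concave objective is Lipschitz. The ellipsoid method \citep{groetschel1988} maximizes it up to an additive error $\varepsilon/2$ in polynomial time. As $\tilde\Phi_q\geq1$, we obtain $\X$ with $\Phi_q(\tilde\M(\X))\geq(1-\varepsilon)\tilde\Phi_q$. Now apply Lemmas~\ref{lem:round} and~\ref{lem:exact} and \eqref{eq:relax}.
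\end{proof}

For the $D$-criterion the weight $w$ can be adapted to the model. For $0\leq\alpha<1$ put
\begin{equation}\label{eq:psi}
\psi(\alpha)=\max_{0\leq w\leq1}\bigl(\gamma(1-w)\bigr)^{\alpha}\Bigl(\frac{1+w}2\Bigr)^{1-\alpha}
=\begin{cases}(2\gamma\alpha)^\alpha(1-\alpha)^{1-\alpha},&\alpha\leq\frac12,\\ \gamma^\alpha\,2^{\alpha-1},&\alpha\geq\frac12,\end{cases}
\end{equation}
where $0^0=1$. The maximum is attained at $w^*=\max(1-2\alpha,0)$.

\begin{theorem}\label{thm:curve}
For binary $3$-factor models and the $D$-criterion, Theorem~\ref{thm:alg} holds with $\psi(p_2/p)$ in place of $\gamma_3$. The design is obtained from \eqref{eq:mix} with $w^*=\max(1-2p_2/p,0)$.
\end{theorem}

\begin{proof}
Multiplying the bounds \eqref{eq:ratios} over all members of $\cS$ gives $\Phi_0(\M(\xi_{\X,w^*}))\geq\psi(p_2/p)\,\Phi_0(\tilde\M(\X))$. The rest of the previous proof is unchanged.
\end{proof}

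In the complete binary $3$-factor model we have $p_2/p=3(K-1)/(K^2+5)$, and hence
\[
w^*=\frac{K^2-6K+11}{K^2+5}.
\]
This is the optimal weight of $\bar\xi_K$ that \citet{nyarko2019} obtained for $K=4$ and $K=6$. Some values of $\psi$ are listed in Table~\ref{tab:psi}. Its minimum is $\gamma_3$, attained at $\alpha=1/(1+2\gamma)$.

\begin{table}[ht]
\caption{Weight of $\bar\xi_K$ and guaranteed $D$-efficiency in binary $3$-factor models}\label{tab:psi}
\begin{center}
\begin{tabular}{c|cccccccc}
$\alpha=p_2/p$&0.01&0.05&0.1&0.2&0.363&0.5&0.75&0.9\\\hline
$w^*$&0.98&0.9&0.8&0.6&0.274&0&0&0\\
$\psi(\alpha)$&0.951&0.843&0.764&0.679&0.637&0.663&0.763&0.830
\end{tabular}
\end{center}
\end{table}

We turn to the limits. A \emph{unique game} consists of a bipartite graph, a finite set of labels, and a permutation $\sigma_e$ of the labels for each edge $e=(u,v)$. A labelling $\ell$ of the vertices satisfies $e$ if $\sigma_e(\ell(v))=\ell(u)$. The value of the game is the largest proportion of edges satisfied by a labelling. The \emph{Unique Games Conjecture} \citep{khot2002} states that for every $\delta>0$ there is a label set for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

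\begin{theorem}\label{thm:ug}
Assume $\NPBPP$ and the Unique Games Conjecture, and let $\varepsilon>0$.
\begin{itemize}
\item[(a)] For $t=2,3$, no polynomial-time algorithm guarantees efficiency $\gamma_t+\varepsilon$ on the binary $t$-factor models.
\item[(b)] For $0<\alpha<1$ and $\delta>0$, no polynomial-time algorithm guarantees $D$-efficiency $\psi(\alpha)+\varepsilon$ on the binary $3$-factor models with $|p_2/p-\alpha|\leq\delta$.
\end{itemize}
\end{theorem}

The next result does not need the conjecture. Call a model \emph{$\delta$-ideal} if $\Phi_q^*\geq4-\delta$. In such a model some design gives almost the largest possible information on almost all effects.

\begin{theorem}\label{thm:np}
Assume $\NPBPP$, and let $\varepsilon,\delta>0$.
\begin{itemize}
\item[(a)] For $t\geq4$, no polynomial-time algorithm guarantees efficiency $1/2+\varepsilon$ on the $\delta$-ideal binary $t$-factor models.
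\item[(b)] No polynomial-time algorithm guarantees efficiency $2/3+\varepsilon$ on the $\delta$-ideal binary $3$-factor models. If $\delta$ is small enough in terms of $\varepsilon$ and $q$, efficiency $2/3-\varepsilon$ can be guaranteed on them in polynomial time.
\end{itemize}
\end{theorem}

So from third-order interactions on, and if $\NPBPP$, no polynomial-time method has a better worst case than pairs drawn completely at random.

Both theorems follow from one transfer principle. Let $R\subseteq\{2,\dots,t\}$ be nonempty. A \emph{test system} consists of a finite set $A$ and, for each $r\in R$, a distribution $\lambda_r$ with rational probabilities on the tuples $\mathbf a=(a_1,\dots,a_r)\in A^r$. Its size is $|A|$ plus the reciprocal of the smallest positive probability. For $\varphi:A\to[-1,1]$ put
\[
\varphi_{\mathbf a}=\varphi(a_1)\cdots\varphi(a_r),\qquad P_r(\varphi)=\E_{\lambda_r}(1-\varphi_{\mathbf a})/2 .
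\]
Let $\mathbf c\in(0,1]^R$ and let $Q\subseteq[0,1]^R$ be convex. We call $(\mathbf c,Q)$ a \emph{hard gap} if, for every $\eta>0$, it is NP-hard to distinguish the following two kinds of test systems of polynomial size.
\begin{itemize}
\item[(Y)] There is a distribution $\nu$ on the maps $\varphi:A\to\{-1,1\}$ such that, for each $r\in R$, the tuples with $\nu(\varphi_{\mathbf a}=-1)<c_r-\eta$ have $\lambda_r$-probability at most $\eta$.
\item[(N)] For every $\varphi:A\to[-1,1]$ there is $\mathbf x\in Q$ with $P_r(\varphi)\leq x_r+\eta$ for all $r\in R$.
\end{itemize}
A hard gap remains one when coordinates are omitted.

Let $\boldsymbol\alpha=(\alpha_r)_{r\in R}$ consist of positive rationals with sum one, and put $\alpha_r=0$ for $r\notin R$. Denote by $\mathcal M(\boldsymbol\alpha,\delta)$ the class of binary $t$-factor models with $|p_r/p-\alpha_r|\leq\delta$ for all $r$. Define the power means
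\[
G_0(\mathbf x)=\prod_{r\in R}x_r^{\alpha_r},\qquad G_q(\mathbf x)=\Bigl(\sum_{r\in R}\alpha_rx_r^{-q}\Bigr)^{-1/q},
\]
with value zero if some $x_r=0$. They do not exceed the corresponding arithmetic mean. The following three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:transfer}
Assume $\NPBPP$. Let $(\mathbf c,Q)$ be a hard gap and let $\varepsilon,\delta>0$. Then no polynomial-time algorithm guarantees efficiency
\[
\sup_{\mathbf x\in Q}\frac{G_q(\mathbf x)}{G_q(\mathbf c)}+\varepsilon
\]
on the models in $\mathcal M(\boldsymbol\alpha,\delta)$ with $\Phi_q^*\geq4G_q(\mathbf c)-\delta$.
\end{lemma}

\begin{lemma}\label{lem:ug}
Assume the Unique Games Conjecture. Let $\rho\in(-1,0)$ be rational with $s=\arccos(\rho)/\pi\geq4/7$. For $R=\{2,\dots,t\}$ a hard gap is given by $\mathbf c=(\frac{1-\rho}2,1,\dots,1)$ and the set $Q$ of all vectors
\[
\Bigl(s\bigl(1-\E|B|^3\bigr),\ \frac{1-\E B^3}2,\ \dots,\ \frac{1-\E B^t}2\Bigr),
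\]
where $B$ is a random variable with values in $[-1,1]$.
\end{lemma}

\begin{lemma}\label{lem:np}
For $R=\{2,3,4\}$ a hard gap is given by $\mathbf c=(1,1,1)$ and $Q=\{(1-w,\frac{1+w}2,\frac12):0\leq w\leq1\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ug}]
The minimum in \eqref{eq:gamma} is attained at $\rho^*\approx-0.689$, where $s\approx0.742$. Apply Lemma~\ref{lem:ug} with $\rho$ near $\rho^*$, so that $\gamma'=s/c_2$ is arbitrarily close to $\gamma$. For $t=2$ we have $x_2/c_2\leq\gamma'$ on $Q$, and Lemma~\ref{lem:transfer} gives (a).

Let $t=3$ and $\boldsymbol\alpha=(\alpha,1-\alpha)$. With $w=\E|B|^3$, every $\mathbf x\in Q$ satisfies
\[
x_2/c_2=\gamma'(1-w),\qquad x_3/c_3\leq(1+w)/2 .
\]
The ratio $G_q(\mathbf x)/G_q(\mathbf c)$ is the power mean of these two quotients with weights proportional to $\alpha c_2^{-q}$ and $1-\alpha$. For $q=0$ it is at most $(\gamma'/\gamma)^\alpha\psi(\alpha)$ by \eqref{eq:psi}. This proves (b) for rational $\alpha$, and by continuity for all $\alpha$.

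For (a), choose a rational $\alpha$ for which the two weights are arbitrarily close to the proportion $1:2\gamma'$. The power mean is bounded by the arithmetic mean, which at that proportion is at most
\[
\frac{\gamma'(1-w)+\gamma'(1+w)}{1+2\gamma'}=\frac{2\gamma'}{1+2\gamma'} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Combine Lemmas~\ref{lem:transfer} and~\ref{lem:np}. For (a) keep only the coordinate $r=4$. For (b) keep $r=2,3$ and take $\boldsymbol\alpha=(\frac13,\frac23)$. The arithmetic mean on $Q$ is then $2/3$.

For the last claim compute $\X$ with $\Phi_q(\tilde\M(\X))\geq4-2\delta$, as in the proof of Theorem~\ref{thm:alg}. The average of $\tilde\omega_S$ over $\cS$ is at least $1-\delta$. So $\tilde\omega_S\geq1-\sqrt\delta$ for all but a proportion $\sqrt\delta$ of the effects. Under $\xi_{\X,1/3}$ these effects have
\[
\omega_S\geq\tfrac23\arccos(-1+2\sqrt\delta)/\pi ,
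\]
which tends to $2/3$ as $\delta\to0$. Mix in $\xi^0$ with a small weight $\kappa$, so that the remaining diagonal entries are at least $2\kappa$. The resulting lower bound on the criterion tends to $\frac83(1-\kappa)$ as $\delta\to0$. Now use $\Phi_q^*\leq4$ and Lemma~\ref{lem:exact}.
\end{proof}

Finally we return to the comparison depth. For a random variable $B$ in $[-1,1]$, let $\xi_B$ be the design $\bar\xi_\mu$ in which, given $B$, each attribute changes independently with probability $(1-B)/2$. This is a mixture of the designs $\bar\xi_d$, and it ignores which interactions are in the model.

\begin{theorem}\label{thm:depth}
Let $R\subseteq\{3,\dots,t\}$, $\varepsilon>0$ and $\Psi=\sup_BG_q\bigl((\frac{1-\E B^r}2)_{r\in R}\bigr)$.
\begin{itemize}
\item[(a)] There are $B$ and $\delta>0$ such that $\xi_B$ has efficiency at least $\Psi-\varepsilon$ in every model of $\mathcal M(\boldsymbol\alpha,\delta)$.
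\item[(b)] Under the assumptions of Theorem~\ref{thm:ug}, for every $\delta>0$ no polynomial-time algorithm guarantees efficiency $\Psi+\varepsilon$ on $\mathcal M(\boldsymbol\alpha,\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Under $\xi_B$ we have $\omega_S=(1-\E B^{|S|})/2$. Take $B$ that nearly attains the supremum, and replace it by $0$ with a small probability $\kappa$. Each $\omega_S$ is then at least $\kappa/2$ and at least $1-\kappa$ times its former value. Letting $\delta\to0$ and using $\Phi_q^*\leq4$ gives (a). Part (b) follows from Lemmas~\ref{lem:transfer} and~\ref{lem:ug}.
\end{proof}

Under these assumptions, then, designs based on the comparison depth alone have the best possible guarantee when almost all effects involve three or more attributes.

\section{Discussion}

If the utilities could be observed directly, the uniform design on the alternatives would be optimal in every hierarchical model. The difficulty found here is caused by the pairing alone, and it is present already for approximate designs. Subject to the stated assumptions, a different method is best in the worst case at each order. For first-order interactions it is the rounding of a correlation matrix. For second-order interactions it is the mixture \eqref{eq:mix}, and beyond that it is random pairing.

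These are statements about worst cases, and the models constructed in the Appendix are large. In a particular model a search heuristic may do better than $\gamma_t$. The bound $\tilde\Phi_q$ can then be used to assess the result, since $\gamma_t\tilde\Phi_q\leq\Phi_q^*\leq\tilde\Phi_q$.

A recent preprint \citep{openai2026} states that the constant $\gamma$ is optimal for the maximum cut problem without the Unique Games Conjecture. That statement is not enough for our proof of Theorem~\ref{thm:ug}, because condition (Y) asks for more than one large cut. We have also not determined the best guarantees for the $E$-criterion, for partial profiles, or for models in which every attribute has at least three levels.

\section*{APPENDIX}

Constants in $O(\cdot)$ depend only on $t$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Given the pattern $y$, the pairs $(i_k,j_k)$ are independent for different $k$, and $i_k$ and $j_k$ are uniform. In a block belonging to $S\neq S'$, an attribute in the symmetric difference contributes the factor $\E\g_k=\mathbf0$ to every term. So these blocks vanish.

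Next, $\E\,\g_k(i_k)\g_k(j_k)^\top$ equals $\Id$ if $y_k=1$ and $-\Id/(v_k-1)$ if $y_k=-1$. In both cases this is $(1-\theta_k+\theta_ky_k)\Id$. The block of $S$ is therefore $\Id$ times
\[
2-2\prod_{k\in S}(1-\theta_k+\theta_ky_k)=2\sum_{T\subseteq S}\theta_{S,T}(1-y_T).
\]
Averaging over $y$ gives \eqref{eq:h}.

A permutation of the levels of attribute $k$ preserves the inner products of the vectors $\g_k(i)$. It therefore acts on $\f$ by an orthogonal matrix. The orbits of pairs under all such permutations are the sets of fixed pattern, so averaging $\xi$ over the permutations gives $\bar\xi_\mu$. The last claim follows from the invariance and concavity of $\Phi_q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
We use two published results. First, let $n$ independent nonnegative definite $p\times p$ matrices have mean $\Id$ and eigenvalues at most $C$. Then their average fails to be at least $(1-\varepsilon)\Id$ with probability at most $p\exp(-\varepsilon^2n/(2C))$ \citep[Theorem~1.1]{tropp2012}. Second, let $\varepsilon\leq1/3$ and $n\geq N\geq5p/\varepsilon^2$. From $n$ vectors in $\mathbb R^p$ one can select $N$ in polynomial time whose average outer product is at least $1-3\varepsilon$ times that of all $n$ \citep[Theorem~2.1 and Algorithm~1]{allenzhu2021}.

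Put $\xi'=(1-\varepsilon)\xi+\varepsilon\xi^0$, so that $\M(\xi')\geq2\varepsilon\,\Id$. As $\|\f(\ii)-\f(\jj)\|^2\leq4p$, the vectors $\M(\xi')^{-1/2}(\f(\ii)-\f(\jj))$ have squared norm at most $C=2p/\varepsilon$. Draw $n=\max(N,\lceil4p\varepsilon^{-3}\log(3p)\rceil)$ pairs from $\xi'$. With probability at least $2/3$ their average information is at least $(1-\varepsilon)\M(\xi')$. Selecting $N$ of them gives
\[
\M(\xi_N)\geq(1-3\varepsilon)(1-\varepsilon)^2\M(\xi)\geq(1-5\varepsilon)\M(\xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We turn a test system with parameter $\eta$ into a binary model. The order within a tuple is irrelevant, so we regard $\lambda_r$ as a distribution on multisets $\mathbf a$, called types. Only types of positive probability are considered. Let $o(\mathbf a)$ be the product of the factorials of the multiplicities in $\mathbf a$.

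\emph{Construction.} Take a prime $m\geq\max(t!,|A|)$ and put
\[
\zeta=\bigl(m\min_{r,\mathbf a}\alpha_r\lambda_r(\mathbf a)\bigr)^{-1}\geq1/m .
\]
A prime of polynomial magnitude makes $\zeta$ smaller than any given constant. Let $V=\mathbb F_m^{t+1}$. The attributes are the elements of $A\times V$. List the $m^t$ directions
\[
(1,\,z,\,z^2+b_2,\,\dots,\,z^t+b_t),\qquad z,b_2,\dots,b_t\in\mathbb F_m,
\]
in consecutive groups of $m$ with fixed $(b_2,\dots,b_t)$. On each group, a nonzero linear form on $V$ is a nonzero polynomial in $z$ of degree at most $t$. So it vanishes on at most a proportion $t(1/m+1/n)$ of the first $n$ directions.

For a type $\mathbf a$ of size $r$ put
\[
n_{\mathbf a}=\bigl\lceil\alpha_r\lambda_r(\mathbf a)\,o(\mathbf a)\,m^{t+1-r}\bigr\rceil .
\]
Then $1/\zeta\leq n_{\mathbf a}\leq m^t$, because $2\leq r\leq t$. Let $\mathcal L_{\mathbf a}$ consist of the $n_{\mathbf a}m^t$ affine lines in the first $n_{\mathbf a}$ directions. The effects of type $\mathbf a$ are the sets
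\[
\{(a_1,x_1),\dots,(a_r,x_r)\},
\]
where $x_1,\dots,x_r$ are distinct points of a line in $\mathcal L_{\mathbf a}$. Let $\cS_r$ contain the effects of all types of size $r$. The model $\cS$ consists of these sets, their nonempty subsets and all singletons. It can be listed in polynomial time.

\emph{Counting.} An effect in $\cS_r$ determines its type and its line, and it arises from $o(\mathbf a)$ choices of $(x_1,\dots,x_r)$. The number of effects of type $\mathbf a$ is thus
\begin{equation}\label{eq:count}
\frac{n_{\mathbf a}m^t\,m(m-1)\cdots(m-r+1)}{o(\mathbf a)}=\alpha_r\lambda_r(\mathbf a)\,m^{2t+1}(1+O(\zeta)).
\end{equation}
Together they have at most $2^rn_{\mathbf a}m^tm^{r-1}=O(\alpha_r\lambda_r(\mathbf a)m^{2t})$ proper subsets. There are $|A|m^{t+1}\leq m^{2t}$ singletons. Hence $|\cS_r|/p=\alpha_r+O(\zeta)$, and the effects outside all $\cS_r$ form a proportion $O(\zeta)$. In particular $\cS\in\mathcal M(\boldsymbol\alpha,\delta)$ for small $\zeta$.

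\emph{Averaging along lines.} Let $y$ be a pattern. Let $\varphi(a)$ be the mean of $y(a,\cdot)$ over $V$, and let $y_L(a)$ be its mean over a line $L$. Expand $y(a,\cdot)$ in the characters of $V$. Averaging in a direction retains exactly those characters whose linear form vanishes on that direction. By Parseval's identity,
\[
\E_{L\in\mathcal L_{\mathbf a}}\bigl(y_L(a)-\varphi(a)\bigr)^2\leq t(1/m+1/n_{\mathbf a})\leq2t\zeta .
\]
The mean of $y_S$ over the effects of type $\mathbf a$ on $L$ is $\prod_iy_L(a_i)+O(1/m)$, where the error comes from the points being distinct. Moreover $|\prod_iy_L(a_i)-\varphi_{\mathbf a}|\leq\sum_i|y_L(a_i)-\varphi(a_i)|$. The Cauchy--Schwarz inequality and \eqref{eq:count} now give, for $\zeta$ small in terms of $\eta$,
\begin{equation}\label{eq:sample}
\frac1{|\cS_r|}\sum_{S\in\cS_r}\frac{1-y_S}2=P_r(\varphi)+O(\sqrt\zeta)\leq P_r(\varphi)+\eta\qquad(r\in R).
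\end{equation}
We also take $\zeta\leq\eta$.

\emph{Case (Y).} Draw $\varphi$ from $\nu$ and use the pattern $y(a,x)=\varphi(a)$. Mix the resulting design with $\xi^0$, which receives weight $\kappa$. All diagonal entries of the information matrix are then at least $2\kappa$. By \eqref{eq:count}, all but a proportion $O(\eta)$ of those in $\cS_r$ are at least $4(1-\kappa)(c_r-\eta)$. For fixed $\kappa$ and $\eta\to0$, the resulting lower bound on $\Phi_q^*$ tends to $4(1-\kappa)G_q(\mathbf c)$.

\emph{Case (N).} Let $\mu$ be any distribution of patterns. Combine \eqref{eq:sample} with (N) and average over $y$. As $Q$ is convex, there is $\mathbf x\in Q$ such that the mean of $\omega_S(\mu)$ over $\cS_r$ is at most $x_r+2\eta$ for all $r\in R$. By Jensen's inequality, the criterion does not decrease if $\omega_S$ is replaced by $x_r+2\eta$ on $\cS_r$ and by $1$ elsewhere. The weights $|\cS_r|/p$ stay away from zero, so the resulting power mean is uniformly continuous in the weights and the arguments. With Lemma~\ref{lem:info} we obtain an upper bound on $\Phi_q^*$ that tends to $4G^*$ as $\eta\to0$, where $G^*=\sup_QG_q$.

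\emph{Conclusion.} For every $\varepsilon'\in(0,\delta)$ we can therefore arrange that $\Phi_q^*\geq4G_q(\mathbf c)-\varepsilon'$ in case (Y) and $\Phi_q^*\leq4G^*+\varepsilon'$ in case (N). Suppose that an algorithm has the stated guarantee. If $\varepsilon'$ is small, then in case (Y) it returns, with probability at least $2/3$, a design of value at least $4G^*+2\varepsilon'$. Run it for its polynomial time bound, form the pattern distribution $\mu$ of the output, and evaluate $\Phi_q(\M(\bar\xi_\mu))$ by Lemma~\ref{lem:info}. This distinguishes (Y) from (N), contrary to $\NPBPP$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ug}]
The reduction and the decoding of labels follow \citet{khot2007}. The additional points are the random second label in case (Y) and inequality \eqref{eq:cubic}. It suffices to obtain (Y) and (N) with $O(\eta)$ in place of a small rational $\eta$.

For $F:\{-1,1\}^L\to[-1,1]$ write $F(x)=\sum_{T\subseteq L}\hat F(T)x_T$. The Majority Is Stablest theorem \citep{mossel2010} states the following. For $0\leq\varrho<1$ and $\eta'>0$ there is $\tau'>0$, independent of $L$, such that
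\[
\sum_T\varrho^{|T|}\hat F(T)^2\leq\frac2\pi\arcsin\varrho+\eta'
\]
whenever $\hat F(\emptyset)=0$ and $\sum_{T\ni l}\hat F(T)^2\leq\tau'$ for all $l\in L$.

Put $I_l(F)=\sum_{T\ni l,\,|T|\leq D}\hat F(T)^2$. There are $\tau>0$ and $D$, independent of $L$, such that
\begin{equation}\label{eq:mis}
\max_lI_l(F)\leq\tau\quad\Longrightarrow\quad\sum_{|T|\text{ odd}}|\rho|^{|T|}\hat F(T)^2\leq2s-1+\eta .
\end{equation}
To see this, take $\zeta<1$ close to $1$ and apply the theorem with $\varrho=|\rho|/\zeta^2$ to $\sum_{|T|\text{ odd}}\zeta^{|T|}\hat F(T)x_T$. The values of this function are averages of values of $(F(x)-F(-x))/2$, so they lie in $[-1,1]$. Its sums over $T\ni l$ are at most $\tau+\zeta^{2D}$, and $\frac2\pi\arcsin|\rho|=2s-1$. We may also assume that $\tau\leq\eta^2$ and $(1-\eta)^D\leq\eta$.

\emph{Construction.} Take a unique game with parameter $\delta=\eta\tau^2/(4D)$ and label set $L_0$. Put $J=\lceil\eta^{-3}\rceil$ and $L=L_0\times\{1,\dots,J\}$, and let $\sigma_e$ act on the first component. The set $A$ consists of all $(v,x)$, where $v$ is a right vertex and $x\in\{-1,1\}^L$.

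Let $\rho_2=\rho$ and $\rho_r=-(1-\eta)$ for $r\geq3$. To sample from $\lambda_r$, choose a left vertex $u$ with probability proportional to its degree, and choose $r$ independent uniform edges $e_i=(u,v_i)$ at $u$. Take independent uniform vectors $x^1,\dots,x^{r-1}\in\{-1,1\}^L$ and a vector $z$ of independent signs with mean $\rho_r$. Put $x^r=z\,x^1\cdots x^{r-1}$, coordinatewise, and $a_i=(v_i,x^i\circ\sigma_{e_i})$. The test system has polynomial size.

\emph{Case (Y).} Let $\ell$ satisfy a proportion at least $1-\delta$ of the edges. Choose $j\in\{1,\dots,J\}$ uniformly and put $\varphi(v,x)=x_{(\ell(v),j)}$. This defines $\nu$. With probability at least $1-t\delta$ all edges $e_i$ are satisfied, and then $\varphi_{\mathbf a}=z_{(\ell(u),j)}$. In that event $\nu(\varphi_{\mathbf a}=-1)$ is the proportion of negative signs among $z_{(\ell(u),1)},\dots,z_{(\ell(u),J)}$. By Chebyshev's inequality this proportion is within $\eta$ of $(1-\rho_r)/2\geq c_r-\eta$, except with probability $1/(4J\eta^2)\leq\eta$.

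\emph{Case (N).} Let the game have value at most $\delta$ and let $\varphi:A\to[-1,1]$. Write $\varphi_v=\varphi(v,\cdot)$ and
\[
F_u(x)=\E_{e=(u,v)}\,\varphi_v(x\circ\sigma_e),\qquad b_u=\hat F_u(\emptyset).
\]
The edges are independent given $u$. Expanding the product $F_u(x^1)\cdots F_u(x^r)$ gives
\[
P_r(\varphi)=\E_uP_{r,u},\qquad P_{r,u}=\frac12-\frac12\sum_T\rho_r^{|T|}\hat F_u(T)^r .
\]

Call $u$ exceptional if $I_l(F_u)>\tau$ for some $l$, and give $u$ such a label $l$. We have $\hat F_u(T)=\E_e\hat\varphi_v(\sigma_e^{-1}T)$, so convexity yields $\E_eI_{\sigma_e^{-1}l}(\varphi_v)>\tau$. Thus $I_{\sigma_e^{-1}l}(\varphi_v)\geq\tau/2$ for at least a proportion $\tau/2$ of the edges at $u$. Each $v$ has at most $2D/\tau$ labels $l'$ with $I_{l'}(\varphi_v)\geq\tau/2$, because $\sum_{l'}I_{l'}(\varphi_v)\leq D$. Give $v$ one of these at random, and label all remaining vertices arbitrarily. The first components of the labels satisfy an expected proportion of edges of at least $\tau^2/(4D)$ times the probability that $u$ is exceptional. By the choice of $\delta$, that probability is at most $\eta$.

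Let $u$ not be exceptional, and write $b=b_u$. For $r\geq3$ and $T\neq\emptyset$ we have $|\rho_r^{|T|}\hat F_u(T)|\leq\eta$. This follows from $\tau\leq\eta^2$ if $|T|\leq D$, and from $(1-\eta)^D\leq\eta$ otherwise. As $\sum_T|\hat F_u(T)|^{r-1}\leq1$, we get
\begin{equation}\label{eq:high}
P_{r,u}\leq(1-b^r)/2+\eta\qquad(r\geq3).
\end{equation}

For $r=2$ the terms with even $|T|$ are nonnegative and include $b^2$. So \eqref{eq:mis} gives
\[
P_{2,u}\leq s-b^2/2+\eta .
\]
Also $\E(1\pm F_u(x^1))(1\pm F_u(x^2))\geq0$, with the same sign in both factors. Hence $\E F_u(x^1)F_u(x^2)\geq2|b|-1$, that is,
\[
P_{2,u}\leq1-|b| .
\]
If $|b|\leq1/2$, then $b^2/2\geq s|b|^3$, and we use the first bound. If $|b|\geq1/2$, then $s(1+|b|+b^2)\geq7s/4\geq1$, and we use the second. In both cases
\begin{equation}\label{eq:cubic}
P_{2,u}\leq s(1-|b|^3)+\eta .
\end{equation}
Average \eqref{eq:high} and \eqref{eq:cubic} over $u$. The exceptional vertices contribute at most $\eta$, and (N) follows with $B=b_u$.
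\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:np}]
Consider systems of equations $x_ax_bx_c=\beta$, each in three distinct variables, where the variables and the right-hand sides take values in $\{-1,1\}$. \citet{hastad2001} proved that for every $\delta>0$ it is NP-hard to distinguish systems in which a proportion at least $1-\delta$ of the equations can be satisfied from systems in which at most a proportion $1/2+\delta$ can.

Let $A$ consist of all $(a,e)$, where $a$ indexes a variable and $e=\pm1$. Let $(a,b,c,\beta)$ be a uniformly chosen equation with its variables in random order. Let $(a,b',c',\beta')$ be a conditionally independent copy given $a$. Define the tests by the tuples
\begin{align*}
\lambda_2:&\quad((a,1),(a,-1)),\\
\lambda_3:&\quad((a,e_1),(b,e_2),(c,e_3)),&&e_1e_2e_3=-\beta,\\
\lambda_4:&\quad((b,e_1),(c,e_2),(b',e_3),(c',e_4)),&&e_1e_2e_3e_4=-\beta\beta',
\end{align*}
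where the signs are uniform subject to the stated condition. The test system has polynomial size.

If $x$ satisfies a proportion at least $1-\delta$ of the equations, let $\nu$ be concentrated on $\varphi(a,e)=ex_a$. Then $\varphi_{\mathbf a}=-1$ with probability at least $1-2\delta$ under each $\lambda_r$. This gives (Y) for small $\delta$.

In the other case consider the symmetric trilinear form $H(x,x',x'')=\E\,\beta x_ax'_bx''_c$. We have $H(x,x,x)\leq2\delta$ for all sign vectors $x$. This expression is odd in $x$ and affine in each coordinate, so $|H(x,x,x)|\leq2\delta$ whenever all $|x_a|\leq1$. For two such vectors $x$ and $o$, the identity
\[
6H(x,o,o)=H(x+o,x+o,x+o)+H(x-o,x-o,x-o)-2H(x,x,x)
\]
gives $|H(x,o,o)|\leq6\delta$.

Write $\varphi(a,e)=g_a+eo_a$, so that $|g_a|+|o_a|\leq1$. Put $w=\E|g_a|$ and $x_a=\E(\beta o_bo_c\mid a)$. Averaging over the signs removes all terms that contain both $g$ and $o$. Hence
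\begin{align*}
\E_{\lambda_2}\varphi_{\mathbf a}&=\E(g_a^2-o_a^2)\geq2w-1,\\
\E_{\lambda_3}\varphi_{\mathbf a}&=\E\,g_ag_bg_c-H(o,o,o)\geq-w-2\delta,\\
\E_{\lambda_4}\varphi_{\mathbf a}&=\E\bigl(\E(g_bg_c\mid a)^2\bigr)-H(x,o,o)\geq-6\delta .
\end{align*}
Thus $P_2(\varphi)\leq1-w$, $P_3(\varphi)\leq(1+w)/2+\delta$ and $P_4(\varphi)\leq1/2+3\delta$. This gives (N) for $\delta\leq\eta/3$.
\end{proof}

\end{document}
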